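# On-Demand Sampling for Arbitrary Learners: The Price of Multiple Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-distribution learning, an algorithm samples on demand from $n$ distributions and must come within $\varepsilon$ of the best worst-case risk. For online learnable classes and for VC classes, this is known to cost about as much as learning one distribution, plus $n/\varepsilon^2$ samples. We determine how far this principle extends when the class, the bounded loss and the learner are arbitrary.

Suppose that some agnostic learner, proper or not, handles one distribution with $m$ samples. We prove that, for every $r\ge1$, $\widetilde O\big((n/\varepsilon)^{1/r}m\big)+(n/\varepsilon)^{O(r)}$ samples suffice for $n$ distributions. In particular, every learnable problem has polylogarithmic overhead, up to a quasi-polynomial additive term that does not depend on the problem. We also prove that this trade-off is optimal at $\varepsilon=1/n$, up to the constant in the exponent. Hence no bound of the form $m\cdot n^{o(1)}+\mathrm{poly}(n/\varepsilon)$ holds in general. The upper bound rests on a new sharp threshold theorem for monotone events of exponentially small probability.

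## 1 Introduction

Collaborative learning [BHPQ17], agnostic federated learning [MSS19] and group distributionally robust optimization [SKHL20] all ask for one model that performs well on each of $n$ distributions. Haghtalab, Jordan and Zhao [HJZ22] unified these problems as multi-distribution learning. They showed that, with on-demand sampling, the extra distributions cost only an additive $\widetilde O(n/\varepsilon^2)$ samples. Their theorem needs an online learning algorithm for the class. Zhang et al. [ZZCDL24] and Peng [Pen24] extended it to VC classes, up to lower-order factors, answering a question of Awasthi, Haghtalab and Zhao [AHZ23].

These results suggest that learning many distributions is never much harder than learning one. Their proofs, however, use regret bounds or uniform convergence, and many learnable problems have neither. Multiclass classification [DS14], partial concept classes [AHHM21] and adversarially robust classification [MHS19] can even require *improper* learners, whose outputs lie outside the class. For a general learner, the standard approach retrains on fresh data in each of $O(\varepsilon^{-2}\log n)$ rounds [CLSS17, AHZ23]. This multiplies the sample complexity by the number of rounds.

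This paper asks what learnability alone implies. Our only assumption is that some algorithm agnostically learns a single distribution from $m$ samples, with success probability $1/2$. Write $\Lambda=(n+\ln(1/\delta))/\varepsilon$, where $\delta$ is the allowed failure probability. Table 1 collects the results.

| Problem | Sample complexity | Result | Previous general bound |
|---|---|---|---|
| Any learner, UB | $O(r^2\Lambda^{1/r}m\log 2n)+\Lambda^{O(r)}$ | Thm 5.1 | $\widetilde O((m+n)/\varepsilon^2)$ |
| Any learner, UB | $O(m\log^3\Lambda)+\Lambda^{O(\log\Lambda)}$ | Thm 5.1 | same |
| Worst case, LB at $\varepsilon=1/n$ | $\Omega(m\,n^{1/r}/r)$, where $m=\widetilde\Theta(n^{r-1})$ | Thm 5.3 | $\Omega(m+n/\varepsilon^2)$ |
| Multiclass, UB | $\widetilde O(d_{\rm DS}/\varepsilon+(d_{\rm Nat}+n)/\varepsilon^2)$ | Cor 6.1 | $\widetilde O((m+n)/\varepsilon^2)$ |
| Partial concepts, UB | $\widetilde O((d+n)/\varepsilon^2)$ | Cor 6.1 | same |

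*Table 1: Upper (UB) and lower (LB) bounds. Here $m$ is the sample size of a single-distribution learner with accuracy $\varepsilon/12$.*

- *Every learnable problem has nearly additive overhead.* Theorem 5.1 multiplies $m$ by a polylogarithmic factor and adds a term depending only on $n,\varepsilon,\delta$. It uses the learner as a black box.
- *The additive term cannot be polynomial.* Theorem 5.3 gives a problem in which $m$ and $n/\varepsilon^2$ are both $O(n^3)$, but $n$ distributions require $\widetilde\Omega(n^{13/4})$ samples. More generally, at $\varepsilon=1/n$, the optimal additive term that accompanies a multiplicative factor $K$ is $n^{\Theta(\log n/\log K)}$ (Corollary 5.5).
- *Standard improper problems avoid this cost.* For multiclass and partial concept classes, the additive term is $\widetilde O(n/\varepsilon^2)$ (Corollary 6.1).

The main step is a result about a single distribution. The usual way to reduce a learner's failure probability to $\beta$ multiplies its sample size by $\log(1/\beta)$. Theorem 5.2 reduces this factor to $O(\log^2(\varepsilon^{-1}\log(1/\beta)))$, at an additive cost independent of the learner.

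### 1.1 Related Work

**Multi-distribution learning.** In the realizable case, boosting gives logarithmic overhead [CZZ18, NZ18]. In the agnostic case, the closest work is [ZZCDL24]. From it we take the ideas of keeping a growing dataset for each distribution, taking a union bound over a grid of mixtures, and charging each distribution for the largest weight it ever receives. Section 4 uses these ideas without uniform convergence, and adds a halving rule that shortens the analysis. Polynomial overheads were known when the output must be a single hypothesis in the class [ZZCDL24], or when adaptivity is limited [HMQ25]. Fast rates under bounded noise can also fail to carry over [HSJ26]. Our lower bound restricts neither the output nor the adaptivity, and it exceeds any fixed polynomial additive term.

**Confidence amplification.** Leave-one-out guarantees give high confidence at additive cost [ACSZ23, DKY25]. The reduction of [ADDST24] obtains such a guarantee from an agnostic learner, but multiplies its sample size by about $1/\varepsilon$. Blanc and Valiant [BV25] use subsampling to reduce adaptive corruption to oblivious corruption, at polynomial cost. Our use of subsampling is similar in spirit.

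**Sharp thresholds.** An increasing event of constant probability reaches probability $1-e^{-L}$ when the density is multiplied by $O(L)$ [BT87]. Small influences give sharper thresholds [KKL88, Tal94, FK96], but applying those results at error $e^{-L}$ calls for influences that are nearly exponentially small in $L$. Theorem 3.1 needs only resilience to quasi-polynomially many deletions. Its proof borrows the $L^1$–$L^2$ interpolation of [KKL88], the entropy form of hypercontractivity [CC09, Nai14], and the idea of passing to an extremal restriction, as in [ALWZ21].

## 2 Preliminaries

We write $\Delta(A)$ for the distributions on $A$. All functions are assumed measurable, and all implicit constants are universal.

### 2.1 Multi-Distribution Learning

A *learning problem* consists of a set of datapoints $\mathcal Z$, a set of predictors $\mathcal F$, a benchmark class $\mathcal H\subseteq\mathcal F$, and a loss $\ell:\mathcal F\times\mathcal Z\to[0,1]$. Let $\mathcal R_D(f)=\mathbb E_{z\sim D}\,\ell(f,z)$ and $\mathrm{opt}(D)=\inf_{h\in\mathcal H}\mathcal R_D(h)$. Risk extends linearly to $\Delta(\mathcal F)$.

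**Definition 2.1.** An *$(m,\varepsilon,\beta)$-learner* is a randomized map $\mathcal A:\mathcal Z^m\to\mathcal F$ with the following property. For every distribution $D$, given $m$ independent samples from $D$, its output has risk at most $\mathrm{opt}(D)+\varepsilon$ with probability at least $1-\beta$.

Given distributions $D_1,\dots,D_n$, a solution $\bar f\in\Delta(\mathcal F)$ is *$\varepsilon$-optimal* if
$$\max_i\mathcal R_{D_i}(\bar f)\le \mathrm{OPT}+\varepsilon,\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\max_i\mathcal R_{D_i}(h).$$
An algorithm chooses adaptively which distribution to sample next. Its sample complexity is the worst-case total number of samples. For $w\in\Delta([n])$, let $D_w=\sum_iw_iD_i$, and note that $\mathrm{opt}(D_w)\le\mathrm{OPT}$.

### 2.2 Technical Background

**Relative entropy.** We use these standard facts on finite spaces (see [BLM13]). Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

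**Fact 2.1.**

(a) $\mathbb E_\nu\ln f\le \mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi f$ for $f\ge0$. In particular, $\mathrm{KL}(\nu\|\pi)\ge-\ln\pi(A)$ if $\nu$ is supported on $A$.

(b) If $\pi$ is a product measure, then $\sum_y\mathrm{KL}(\nu_y\|\pi_y)\le \mathrm{KL}(\nu\|\pi)\le\sum_y\mathbb E_\nu\mathrm{KL}(\nu_{y\mid\text{rest}}\|\pi_y)$.

(c) If $X$ has law $P$ and conditional law $P^\theta$ given $\theta$, then $\mathbb E\,\mathrm{KL}(P^\theta\|\pi)=I(\theta;X)+\mathrm{KL}(P\|\pi)$.

(d) For $0<s<1$ and $0\le a\le s$, we have $\frac{(s-a)^2}{2s}\le\mathrm{kl}(a\|s)\le\frac{(s-a)^2}{s(1-s)}$.

**Random sets.** For a finite set $Y$, let $\mu_u^Y$ be the law of a subset containing each element independently with probability $u$. We omit $Y$ when it is clear. The *$\rho$-thinning* of a set keeps each element independently with probability $\rho$. A family of sets is *decreasing* if it is closed under taking subsets.

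**Fact 2.2.** Let $u\le1/2$, $0<\omega\le1/4$ and $\rho\le(u/9)^{2\omega}$. Let $\pi$ be the joint law of $X\sim\mu_u$ and its $\rho$-thinning $X'$. Every law $\nu$ of a pair $(X,X')$ satisfies
$$\tfrac12\mathrm{KL}(\nu_{X'}\|\mu_{\rho u})+\tfrac{1+2\omega}2\mathrm{KL}(\nu_X\|\mu_u)\le\mathrm{KL}(\nu\|\pi).$$

*Proof.* The general hypercontractivity theorem [O'D14, Chapter 10] states the following in the $u$-biased Fourier basis. For $q>2$ and $\rho\le u^{1-2/q}/(q-1)$,
$$\sum_V\rho^{|V|}\hat g(V)^2\le\|g\|_{q/(q-1)}^2.$$
It applies with $q=2/(1-2\omega)$, since $\frac{1-2\omega}{1+2\omega}\ge9^{-2\omega}$.

The squared correlation of $1[y\in X]$ and $1[y\in X']$ is $\rho(1-u)/(1-\rho u)\le\rho$. Hence $\|\mathbb E[g(X)\mid X']\|_2^2\le\sum_V\rho^{|V|}\hat g(V)^2$, and so $\mathbb E_\pi f(X')g(X)\le\|f\|_2\|g\|_{2/(1+2\omega)}$. Apply Fact 2.1(a) to $fg$, where $f=(d\nu_{X'}/d\mu_{\rho u})^{1/2}$ and $g=(d\nu_X/d\mu_u)^{(1+2\omega)/2}$. ∎

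## 3 Overview of Our Approach

As in [HJZ22], we let an auditor choose mixtures $D_w$ and a learner respond to them. To avoid paying $m$ samples in every round, we reuse data.

### 3.1 Data Reuse as a Threshold Problem

The auditor's mixtures depend on the stored data. We therefore need the learner to succeed on all mixtures at once, which requires a failure probability of about $\varepsilon^n$. Section 4 shows that this suffices.

To reach such confidence, we draw a pool somewhat larger than $m$, run the learner on many subsets of it, and validate the outputs. The pools that contain no useful subset form a decreasing family, and we must show that this family has exponentially small probability. An agnostic learner keeps working when a small set of points is deleted from the population in advance. The next theorem turns that resilience into a tail bound.

### 3.2 A Thinning Theorem for Decreasing Families

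**Theorem 3.1.** There is a constant $L_0$ such that the following holds. Let $L\ge L_0$, let $1\le r\le\ln L$ be an integer, let $p\in[1/L,1/2]$, and put $K=864\,r^2L^{2/r}$. Let $\mathcal B$ be a decreasing family of subsets of $Y$ with $\mu_p(\mathcal B)\ge e^{-L}$. Then there are $Y_0\subseteq Y$ with $|Y_0|\le L^{58r}$ and $t\in[p-L^{-2},p]$ such that:

1. $\mu_t^{Y\setminus Y_0}(\mathcal B)\ge e^{-L}$.
2. If $S\sim\mu_t^{Y\setminus Y_0}(\cdot\mid\mathcal B)$ and $u\le p/K$, then the $(u/t)$-thinning of $S$ is within total variation distance $1/10$ of $\mu_u^{Y\setminus Y_0}$.

For example, suppose an increasing event has probability above $1/10$ at density $p/K$, whichever $L^{58r}$ or fewer elements are deleted. Then it has probability above $1-e^{-L}$ at density $p$. Taking $r=\lfloor\ln L\rfloor$ gives $K=O(\log^2L)$.

The difficulty is that the conditioned measure is not a product measure, so hypercontractivity can fail for it. We first show that hypercontractivity is restored by revealing a small amount of information.

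**Lemma 3.2.** Let $u,\omega,\rho$ be as in Fact 2.2, and let $q=2/(1+\omega)$. Let $X$ be a random set with $\mathrm{KL}(X\|\mu_u)=\kappa$, and let $X'$ be its $\rho$-thinning. There is a finitely valued random variable $\theta$, jointly distributed with $(X,X')$, such that $I(\theta;X)\le\kappa/\omega$ and
$$\mathbb E[f(X')g(X)\mid\theta]\le\|f\|_{2,\theta}\,\|g\|_{q,\theta}\qquad\text{for all }f,g\ge0.$$
The norms are taken under the conditional law given $\theta$.

*Proof.* Choose $\theta$ to maximize
$$J(\theta)=\tfrac12I(\theta;X')+\tfrac{1+\omega}2I(\theta;X)-I(\theta;X,X').$$
Let $P$ be the law of $(X,X')$. Then $J(\theta)=\mathbb E\,\Psi(P^\theta)-\Psi(P)$, where $\Psi$ is a linear combination of entropies. Since $\Psi$ is continuous, the convex hull of its graph is compact. A finitely valued maximizer therefore exists.

Apply Fact 2.2 to each $P^\theta$ and average, using Fact 2.1(c) and $\mathrm{KL}(P\|\pi)=\kappa$. This gives $J(\theta)+\frac\omega2I(\theta;X)\le\kappa/2$. A constant variable has $J=0$, so $J(\theta)\ge0$ and $I(\theta;X)\le\kappa/\omega$.

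Fix a value of $\theta$ and a law $\nu\ll P^\theta$. For small $s>0$, refine this value by a bit according to a decomposition $P^\theta=s\nu+(1-s)\nu_s$. By the chain rule, $J$ changes by a positive constant times
$$s\Big[\tfrac12\mathrm{KL}(\nu_{X'}\|P^\theta_{X'})+\tfrac1q\mathrm{KL}(\nu_X\|P^\theta_X)-\mathrm{KL}(\nu\|P^\theta)\Big]+O(s^2).$$
By maximality, the bracket is nonpositive. We may assume $\mathbb E[fg\mid\theta]>0$ and take $\nu\propto fg\,P^\theta$. Then
$$\ln\mathbb E[fg\mid\theta]=\mathbb E_\nu\ln(fg)-\mathrm{KL}(\nu\|P^\theta)\le\Big[\mathbb E_\nu\ln f-\tfrac12\mathrm{KL}(\nu_{X'}\|P^\theta_{X'})\Big]+\Big[\mathbb E_\nu\ln g-\tfrac1q\mathrm{KL}(\nu_X\|P^\theta_X)\Big].$$
By Fact 2.1(a), the right side is at most $\ln\|f\|_{2,\theta}+\ln\|g\|_{q,\theta}$. ∎

*Proof of Theorem 3.1.* Set
$$\zeta=L^{-1/r}\le\tfrac12,\qquad\omega=\frac1{24r^2},\qquad\rho=L^{-1/(3r^2)},\qquad\sigma=L^{-48r-4},\qquad\lambda=L^{-48r-9}.$$

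**Choosing the restriction.** Let $\varphi(Y_0,t)=-\ln\mu_t^{Y\setminus Y_0}(\mathcal B)$. Choose $Y_0\subseteq Y$ and $t\in[0,p]$ to minimize
$$\varphi(Y_0,t)+\lambda|Y_0|+L^3(p-t).$$
The minimum is at most $L$, and all three terms are nonnegative. This gives conclusion 1 and the bounds on $|Y_0|$ and $t$. In particular, $t\ge p/2\ge1/(2L)$.

From now on the ground set is $Y\setminus Y_0$, the set $S$ is as in conclusion 2, and $\varphi=\varphi(Y_0,t)$. Minimality in $Y_0$ gives
$$\varphi(Y_0\cup G,t)\ge\varphi-\lambda|G|\qquad\text{for every }G.\tag{1}$$
Let $\xi_y=1[S\cup\{y\}\notin\mathcal B]$, which is a function of $S\setminus\{y\}$. Russo's formula says that $-\frac{d}{dt}\mu_t(\mathcal B)=\sum_y\mu_t(\{A:A\setminus\{y\}\in\mathcal B,\ A\cup\{y\}\notin\mathcal B\})$. Together with minimality under decreasing $t$, it gives
$$\sum_y\mathbb E\,\xi_y\le\partial_t\varphi(Y_0,t)\le L^3.\tag{2}$$

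**An energy.** For $u\le t/2$, let $X$ be the $(u/t)$-thinning of $S$. Define
$$g_y=\mathbb E[\xi_y\mid X\setminus\{y\}],\qquad \mathcal E(u)=\sum_y\mathbb E\,g_y^2.$$
Since $\mathcal B$ is decreasing, $\Pr(y\in S\mid S\setminus\{y\})=t(1-\xi_y)$. Therefore
$$\Pr(y\in S\mid X\setminus\{y\})=t(1-g_y),\qquad\Pr(y\in X\mid X\setminus\{y\})=u(1-g_y).\tag{3}$$
Fact 2.1(b,d) now gives
$$\mathrm{KL}(X\|\mu_u)\le2u\,\mathcal E(u).\tag{4}$$
It remains to show that the energy decays quickly under thinning. We use two claims, which are proved below. The first says that a small set cannot carry much energy unless its choice reveals a lot about $X$.

**Claim 3.1.** Let $\theta$ be finitely valued and jointly distributed with $X$, and let $G$ be a set determined by $\theta$. Then
$$\mathbb E\sum_{y\in G}g_y^2\le\frac4t\big(I(\theta;X)+\lambda\,\mathbb E|G|\big)+u\,\mathcal E(u).$$

**Claim 3.2.** Let $u_0=\zeta\omega t/18$. If $9L^{-4}\le u\le u_0$, then $\mathcal E(\rho u)\le\zeta\,\mathcal E(u)+1$.

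Put $u_1=\rho^{3r}u_0=\zeta^2t/(432r^2)$. Then $u_1\ge p/K$, and $p/K\ge9L^{-4}$ when $L_0$ is large. By (2), $\mathcal E(u_0)\le L^3$. Applying Claim 3.2 a total of $3r$ times gives $\mathcal E(u_1)\le\zeta^{3r}L^3+2=3$.

By (4), the relative entropy at density $u_1$ is at most $6u_1\le1/50$. Pinsker's inequality gives conclusion 2 at density $u_1$, and further thinning cannot increase total variation distance. ∎

*Proof of Claim 3.1.* Let $\pi$ be the joint law of an unconditioned $\mu_t$-random set and its $(u/t)$-thinning. This is a product over the elements, and $(S,X)$ has law $\pi(\cdot\mid S\in\mathcal B)$.

Fix a value of $\theta$. Define a law $\nu$ by drawing $X$ from $P_X^\theta$ and then drawing $S$ from its original conditional law given $X$. Then
$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(P_X^\theta\|P_X)+\varphi.\tag{5}$$
We bound the left side from below by the chain rule. Reveal first $(S\setminus G,X\setminus G)$, then $X\cap G$, and finally $S\cap G$.

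Since $S\setminus G\in\mathcal B$ always, the first term is at least $\varphi(Y_0\cup G,t)\ge\varphi-\lambda|G|$, by Fact 2.1(a) and (1). The second term is nonnegative.

For the third term, note that under $\pi$, given $X$, each $y\notin X$ belongs to $S$ independently with probability $s=(t-u)/(1-u)\ge t/2$. Under $\nu$, equation (3) gives, for $y\notin X$,
$$\Pr(y\in S\mid X)=\frac{(t-u)(1-g_y)}{1-u(1-g_y)}\le(1-g_y)s.$$
By convexity, dropping the conditioning on $S\setminus G$ can only decrease the third term. By Fact 2.1(b,d), that term is thus at least $\frac t4\mathbb E_\nu\sum_{y\in G\setminus X}g_y^2$.

Substituting into (5) and averaging over $\theta$ bounds the sum over $G\setminus X$ by $\frac4t(I(\theta;X)+\lambda\mathbb E|G|)$. Finally, (3) gives $\mathbb E\sum_{y\in X}g_y^2\le u\,\mathcal E(u)$. ∎

*Proof of Claim 3.2.* We have $(u/9)^{2\omega}\ge L^{-8\omega}=\rho$, so Lemma 3.2 applies to $X$ and its $\rho$-thinning $X'$. By (4), it gives a variable $\theta$ with $I(\theta;X)\le2u\,\mathcal E(u)/\omega$.

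Let $g_y'=\mathbb E[\xi_y\mid X'\setminus\{y\}]=\mathbb E[g_y\mid X'\setminus\{y\}]$. By Lemma 3.2 and Cauchy–Schwarz,
$$\mathcal E(\rho u)=\sum_y\mathbb E\,g'_yg_y\le\sum_y\mathbb E\,\|g_y'\|_{2,\theta}\|g_y\|_{q,\theta}\le\mathcal E(\rho u)^{1/2}\Big(\sum_y\mathbb E\|g_y\|_{q,\theta}^2\Big)^{1/2}.$$
Hence $\mathcal E(\rho u)\le\sum_y\mathbb E\|g_y\|^2_{q,\theta}$. We split this sum using $G=\{y:\|g_y\|_{1,\theta}\ge\sigma\}$. By (2), $\mathbb E|G|\le L^3/\sigma$.

For $y\in G$, use $\|g_y\|_{q,\theta}\le\|g_y\|_{2,\theta}$. By Claim 3.1, these terms contribute at most
$$\frac{9u}{t\omega}\mathcal E(u)+\frac{4\lambda L^3}{\sigma t}\le\frac\zeta2\mathcal E(u)+\frac8L.$$

For $y\notin G$, write $a=\|g_y\|_{1,\theta}^2$ and $b=\|g_y\|_{2,\theta}^2$, so that $a\le b$. Hölder's inequality gives $\|g_y\|_{q,\theta}^2\le a^\omega b^{1-\omega}$. Considering whether or not $a\le(\zeta/2)^{1/\omega}b$, we get
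$$a^\omega b^{1-\omega}\le\tfrac\zeta2b+(2/\zeta)^{1/\omega}a\le\tfrac\zeta2b+L^{48r}\sigma\|g_y\|_{1,\theta}.$$
By (2), these terms contribute at most $\frac\zeta2\mathcal E(u)+1/L$. Adding the two contributions proves the claim. ∎

## 4 Multi-Distribution Learning

We next reduce multi-distribution learning to learning one distribution with exponentially high confidence. The auditor in Algorithm 1 runs Hedge, but keeps a cap $c_i$ on the weight of each distribution. When a weight exceeds its cap, the cap is doubled and the weight is halved. The resulting drop in the Hedge potential pays for the additional data.

> **Algorithm 1: Multi-distribution learning with reused data**
>
> **Input:** a learner $\mathcal A$ with sample size $N$, and parameters $\varepsilon,\delta$.
>
> **Initialize:** $T=\lceil\varepsilon^{-2}\ln(4(n+1)/\delta)\rceil$ and $\eta=\ln(2n)/(\varepsilon T)$. For each $i$, set $a_i=1$ and $c_i=1/n$, and create an empty dataset.
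>
> **For** $t=1,\dots,T$:
> 1. Let $w^t=a/\|a\|_1$. Round it to a probability vector $\bar w^t$ whose entries are multiples of $1/\lceil n/\varepsilon\rceil$, with $\|\bar w^t-w^t\|_\infty\le\varepsilon/n$.
> 2. Draw $N$ independent indices from $\bar w^t$. Replace the $k$th occurrence of $i$ by the $k$th point of dataset $i$, extending that dataset with samples from $D_i$ if necessary. Run $\mathcal A$ on the result to obtain $f_t$.
> 3. For each $i$, let $\ell_i^t$ be the loss of $f_t$ on one fresh sample from $D_i$. Multiply $a_i$ by $e^{\eta\ell_i^t}$.
> 4. While some $i$ has $a_i/\|a\|_1>c_i$, halve $a_i$ and double $c_i$.
> 5. If $\|c\|_1>10\ln(2n)$, exit the loop.
>
> **Return** the uniform mixture of the predictors $f_t$ obtained.

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1/2]$, and let $\mathcal A$ be an $(N,\alpha,\beta)$-learner with $\beta=\delta(\varepsilon/9)^{n+1}$. With probability at least $1-\delta$, Algorithm 1 returns an $(\alpha+7\varepsilon)$-optimal solution and uses
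$$O\big(N\log(2n)+\varepsilon^{-2}n\log(n/\delta)\big)$$
samples. Aborting when this budget is exceeded makes it a worst-case bound.

*Proof.* **The learner's responses.** Regard each dataset as a prefix of an infinite i.i.d. sequence drawn in advance. For a fixed grid point $\bar w$, step 2 produces an i.i.d. sample from $D_{\bar w}$. By Markov's inequality, the conditional failure probability of $\mathcal A$ given the sequences exceeds $\varepsilon$ with probability at most $\beta/\varepsilon$.

There are at most $\binom{\lceil n/\varepsilon\rceil+n}{n}\le(9/\varepsilon)^n$ grid points. So, with probability at least $1-\delta/9$, this happens at none of them. Fix such sequences. Allowing $\varepsilon$ for failure and $\varepsilon$ for rounding, every round satisfies
$$\mathbb E[\langle w^t,\ell^t\rangle\mid\text{past}]\le v:=\mathrm{OPT}+\alpha+2\varepsilon.$$
Let $\tau$ be the number of rounds played. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
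$$\sum_{t\le\tau}\langle w^t,\ell^t\rangle\le\tau v+\varepsilon T,\qquad\sum_{t\le\tau}\mathcal R_{D_i}(f_t)\le\sum_{t\le\tau}\ell_i^t+\varepsilon T\quad\text{for all }i.\tag{6}$$

**The potential.** By Hoeffding's lemma, step 3 increases $\ln\|a\|_1$ by at most $\eta\langle w^t,\ell^t\rangle+\eta^2/8$. Each halving in step 4 decreases $\ln\|a\|_1$ by at least half the increase in $\|c\|_1$. A cap is doubled only when it is below one, so the halvings reduce each $a_i$ by a total factor less than $2n$. At termination, for every $i$,
$$\eta\sum_{t\le\tau}\ell_i^t-\ln(2n)\le\ln\|a\|_1\le\ln n+\eta\sum_{t\le\tau}\langle w^t,\ell^t\rangle+\frac{\eta^2T}8-\frac{\|c\|_1-1}2.$$
Using (6), $\eta\le\varepsilon$ and $\eta\varepsilon T=\ln(2n)$, we obtain
$$\eta\sum_{t\le\tau}\big(\mathcal R_{D_i}(f_t)-v\big)\le\frac{33}8\ln(2n)-\frac{\|c\|_1-1}2.$$
If the algorithm exits in step 5, the right side is negative, and the output has risk at most $v$ on every $D_i$. Otherwise $\tau=T$, and the risk is at most $v+33\varepsilon/8$.

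**The number of samples.** At the start of each round, $\bar w_i^t\le2c_i$ and $\|c\|_1\le10\ln(2n)$. By a Chernoff bound, with probability at least $1-\delta/4$, each index $i$ occurs at most $4Nc_i+\ln(4nT/\delta)$ times in each round. The caps never decrease, so the datasets hold at most $40N\ln(2n)+n\ln(4nT/\delta)$ points in total. Step 3 uses at most $nT$ more. ∎

## 5 Learning with an Arbitrary Learner

We now give the main upper bound, followed by the matching lower bound.

### 5.1 Sample Complexity Upper Bound

**Theorem 5.1.** Let $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=(n+\ln(1/\delta))/\varepsilon$. Suppose that a learning problem has an $(m,\varepsilon/12,1/2)$-learner. For every integer $r\ge1$, there is an algorithm that, on any $n$ distributions, returns an $\varepsilon$-optimal solution with probability at least $1-\delta$ and has sample complexity
$$O\big(r^2\Lambda^{1/r}\,m\log(2n)\big)+\Lambda^{O(r)}.$$
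In particular, $O(m\log(2n)\log^2\Lambda)+\Lambda^{O(\log\Lambda)}$ samples suffice.

The proof combines Theorem 4.1 with the following amplification result.

**Theorem 5.2.** Let $\varepsilon,\beta\in(0,1/2]$. Let $L\ge\max\{L_0,\varepsilon^{-4},\ln(5/\beta)\}$ and $1\le r\le\ln L$ be integers, where $L_0$ is a large enough constant. Every $(m,\varepsilon,1/2)$-learner $\mathcal A$ can be converted into an $(N,5\varepsilon,\beta)$-learner with
$$N=O\big(r^2L^{2/r}(m+L^{60r})\big).$$

*Proof.* A learner may ignore samples, so assume that $m\ge L^{60r}$. With $K$ as in Theorem 3.1, set
$$p=1/L,\qquad M'=\lceil2KLm\rceil,\qquad M=M'+L^{58r},\qquad u=1-e^{-2m/M'}.$$
Then $u\le p/K$, $uM\le3m$ and $M\le3KLm$. Let $Y=[M]$, and imagine a population $(z_y)_{y\in Y}$ of independent samples from $D$. The algorithm will draw only a small part of it.

For $X\subseteq Y$, define $\mathcal A'(X)$ as follows. Give each $z_y$ with $y\in X$ an independent $\mathrm{Poisson}(2m/M')$ multiplicity, conditioned to be positive. Shuffle the resulting list and run $\mathcal A$ on its first $m$ entries. If the list is too short, return a fixed predictor.

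The new learner has three steps.

1. Draw a pool $S\sim\mu_p^Y$. Give up if $|S|>(p+L^{-2})M$. Otherwise draw $z_y$ for $y\in S$.
2. Run $\mathcal A'$ on $R=\lceil Le^{40m/L}\rceil$ independent $(u/p)$-thinnings of $S$.
3. Return the candidate with the least loss on $\lceil2\varepsilon^{-2}(\ln(2R)+L)\rceil$ fresh samples.

Step 1 uses at most $6Km$ samples, and step 3 uses $O(m)$.

Call a predictor *good* if its risk is at most $\mathrm{opt}(D)+4\varepsilon$. Given the population, define
$$\psi(X)=1[|X|\le4m]\cdot\Pr(\mathcal A'(X)\text{ is good}).$$

**The learner survives deletions.** We show that, with probability at least $1-21e^{-m}$ over the population,
$$\mathbb E_{X\sim\mu_u^{Y'}}\,\psi(X)\ge0.4\qquad\text{for every }Y'\subseteq Y\text{ with }|Y'|=M'.\tag{7}$$
Write $\mathcal R_Y$ for the average loss over the population. By Hoeffding's inequality, with probability at least $1-e^{-m}$, some $h\in\mathcal H$ has $\mathcal R_Y(h)\le\mathrm{opt}(D)+\varepsilon$.

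Fix $X$ with $|X|\le4m\le\varepsilon M/2$. The points outside $X$ are independent of $\mathcal A'(X)$. So the event
$$\mathcal R_D(\mathcal A'(X))>\mathcal R_Y(\mathcal A'(X))+\varepsilon\tag{8}$$
has probability at most $e^{-\varepsilon^2M/2}\le e^{-K\sqrt L\,m}$. There are at most $(eM/4m)^{4m}\le(3KL)^{4m}$ such sets. By Markov's inequality and a union bound, with probability at least $1-20e^{-m}$ over the population, (8) has conditional probability at most $1/20$ for every such $X$.

Fix a population with both properties, and let $X\sim\mu_u^{Y'}$. The shuffled list is then an i.i.d. sample from the empirical distribution on $Y'$, with independent $\mathrm{Poisson}(2m)$ length. The length lies in $[m,4m]$ with probability at least $0.99$. In that case, with probability at least $1/2$, the output is within $\varepsilon$ of $h$ on this empirical distribution.

The empirical distributions on $Y'$ and $Y$ are within total variation distance $\varepsilon/2$. Such an output therefore has $\mathcal R_Y\le\mathrm{opt}(D)+3\varepsilon$, and it is good unless (8) holds. This proves (7).

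**Poor pools are exponentially rare.** Fix a population satisfying (7). Call a set $S$ *poor* if $|S|\le(p+L^{-2})M$ and its $(u/p)$-thinning $X$ has $\mathbb E\,\psi(X)<e^{-40m/L}$. Let $\mathcal B$ consist of all subsets of poor sets. We claim that $\mu_p(\mathcal B)<e^{-L}$.

Suppose not, and take $Y_0,t$ from Theorem 3.1. Choose $Y'\subseteq Y\setminus Y_0$ of size $M'$. Draw a set from $\mu_t^{Y\setminus Y_0}(\cdot\mid\mathcal B)$, and let $S'\in\mathcal B$ be its intersection with $Y'$.

By conclusion 2 and (7), the $(u/t)$-thinning of $S'$ has expected $\psi$-value at least $0.3$. By conclusion 1 and Hoeffding's inequality,
$$\Pr\big(|S'|<(p-2L^{-2})M'\big)\le e^Le^{-2M'/L^4}\le0.1.$$
So there is a fixed $S'\in\mathcal B$ with $|S'|\ge(p-2L^{-2})M'$ whose $(u/t)$-thinning has expected $\psi$-value at least $0.2$.

Let $S\supseteq S'$ be poor. Then $|S\setminus S'|\le4M/L^2$. For $X\subseteq S'$ with $|X|\le4m$, compare its probability as a $(u/p)$-thinning of $S$ with its probability as a $(u/t)$-thinning of $S'$. Since $t\le p$, the ratio is at least
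$$(t/p)^{|X|}(1-u/p)^{|S\setminus S'|}\ge(1-1/L)^{4m}e^{-8uM/L}\ge e^{-32m/L}.$$
Thus the thinning of $S$ has $\mathbb E\,\psi(X)\ge0.2\,e^{-32m/L}\ge e^{-40m/L}$. This contradicts the choice of $S$ and proves the claim.

**The failure probability.** Each of the following events has probability at most $e^{-L}$, given that the earlier ones are excluded:

- the population violates (7);
- the pool is too large;
- the pool is poor;
- step 2 finds no good candidate;
- some estimate in step 3 is off by more than $\varepsilon/2$.

(For the third event we use the unconditional bound $\mu_p(\mathcal B)<e^{-L}$.) If none occurs, the output has risk at most $\mathrm{opt}(D)+5\varepsilon$. The total failure probability is at most $5e^{-L}\le\beta$. ∎

*Proof of Theorem 5.1.* Let $\varepsilon'=\varepsilon/12$ and $\beta=\delta(\varepsilon'/9)^{n+1}$, so that $\ln(5/\beta)=O(\Lambda)$. Apply Theorem 5.2 with accuracy $\varepsilon'$, with $L=\lceil C\Lambda^4\rceil$ for a large constant $C$, and with $r'=\min\{8r,\lfloor\ln L\rfloor\}$. Since $L^{2/r'}=O(\Lambda^{1/r})$, we obtain an $(N,5\varepsilon',\beta)$-learner with $N=O(r^2\Lambda^{1/r}m)+\Lambda^{O(r)}$. Theorem 4.1 then returns a $12\varepsilon'$-optimal solution. The last statement follows by taking $r=\lceil\ln\Lambda\rceil$. ∎

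### 5.2 Sample Complexity Lower Bound

The following bound applies to all algorithms, including those that know the problem, sample adaptively and return any mixture in $\Delta(\mathcal F)$.

**Theorem 5.3.** Let $n$ exceed a universal constant, let $4\le r\le\ln n$ be an integer, and let $\varepsilon=1/n$. There is a finite learning problem with the following properties.

1. It has an $(m,\varepsilon/12,1/2)$-learner with $m=\Theta\big(n^{r-1}/(r\log n)\big)$.
2. Every algorithm that, on any $n$ distributions, finds an $\varepsilon$-optimal solution with probability at least $1/2$ has sample complexity $\Omega(m\,n^{1/r}/r)$.

In the construction, certain $r$-tuples of datapoints reveal a predictor that works well on all but one of the distributions. For a single mixture, a constant number of these predictors is enough. The worst-case objective needs $\Omega(n)$ of them, and their number grows as the $r$th power of the sample size. A distribution can avoid the revealing tuples only by being concentrated, and then the learner gains enough by memorizing its sample.

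We begin with the tuples. Let $\mathcal V$ be a set of $n^{r+1}$ vertices, and let
$$b=\left\lfloor\frac{n^{r-1}}{16r(r+1)\ln n}\right\rfloor.$$
A *grid* is an array of $rn$ disjoint $b$-subsets of $\mathcal V$, called blocks, in $r$ rows of length $n$. A *box* consists of one block from each row. An edge *crosses* a box if it has one vertex in each of those blocks.

**Lemma 5.4.** There is an $r$-uniform hypergraph $E$ on $\mathcal V$, with edges colored by $[n]$ and $n<|E|\le(|\mathcal V|/b)^r$, with the following property. For every grid and every $\Gamma\subseteq[n]$ with $|\Gamma|\ge n/2$, at least half of the boxes are crossed by an edge with color in $\Gamma$.

*Proof.* Include each $r$-set independently with probability $4/b^r$, and color it uniformly. Fix a grid and a set $\Gamma$. Each box fails with probability at most $(1-2/b^r)^{b^r}\le1/4$. Distinct boxes depend on disjoint collections of $r$-sets. By Hoeffding's inequality, more than half of the $n^r$ boxes fail with probability at most $e^{-n^r/8}$.

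There are at most $|\mathcal V|^{rnb}\le e^{n^r/16}$ grids and $2^n$ sets $\Gamma$. So the property holds with probability $1-o(1)$, and it implies $|E|\ge n^r/2$. Finally, $\mathbb E|E|\le(|\mathcal V|/b)^r/6$, and Markov's inequality gives the upper bound on $|E|$. ∎

*Proof of Theorem 5.3.* Let $d=2|\mathcal V|$, $\gamma=4/n$ and $m_0=256rb$. We use additive secret sharing. A *secret* $s$ assigns a share $s_{e,v}\in\mathbb F_2^d$ to every edge $e$ and vertex $v\in e$. The *key* of $e$ is $k_e(s)=\sum_{v\in e}s_{e,v}$.

A datapoint consists of:

- a group $i\in[n]$ and a vertex $v\in\mathcal V$;
- a vector $\sigma_e\in\mathbb F_2^d$ for each edge $e\ni v$;
- a vector $x\in\mathbb F_2^d$, and a bit $y_e$ for each edge $e\in E$.

It is *consistent* with $s$ if $\sigma_e=s_{e,v}$ for all $e\ni v$, and $y_e=\langle k_e(s),x\rangle$ for all $e$.

We specify predictors by their rewards, and set the loss to $(1-\text{reward})/2$. The set $\mathcal F$ has three kinds of predictors.

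- For each secret $s$, the hypothesis $h_s$ earns $\gamma$ on datapoints consistent with $s$, and $-1$ on all others. These form $\mathcal H$.
- For each edge $e$ and each $k\in\mathbb F_2^d$, the key predictor $f_{e,k}$ earns $2\gamma$ if $y_e=\langle k,x\rangle$ and $i$ is not the color of $e$. It earns $-1$ otherwise.
- For each $U\subseteq\mathcal V$ with $|U|\le m_0$, the memorizer $f_U$ earns $1[v\in U]$.

The theorem follows from the next two claims, with $m=\Theta(rb)$.

**Claim 5.1.** This problem has an $(O(rb),\varepsilon/12,1/2)$-learner.

**Claim 5.2.** An algorithm that draws $N\le b(n/80)^{1/r}$ samples fails to be $\varepsilon$-optimal with probability at least $4/5$ on some $D_1,\dots,D_n$. ∎

*Proof of Claim 5.1.* A *trial* draws $m_0$ datapoints and forms a list. The list contains the memorizer of their vertices. For every $r$ datapoints whose vertices form an edge $e$, it also contains $f_{e,k}$, where $k$ is the sum of their vectors $\sigma_e$.

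Fix any $D$ and an optimal hypothesis $h_s$. We show that, with probability at least $1/4$, the list contains a predictor whose expected reward is at least that of $h_s$. If $h_s$ has nonpositive expected reward, the memorizer suffices. Otherwise, the consistent datapoints have mass $\pi\ge1/(1+\gamma)\ge3/4$. Call a vertex *heavy* if its probability is at least $1/(4rnb)$, and *light* otherwise.

*Case 1: the heavy vertices have mass at least $1/4$.* Until the observed vertices have mass $\gamma$, each draw finds a new heavy vertex with probability at least $1/8$. Any $16rb$ heavy vertices have mass at least $\gamma$. By Markov's inequality, $m_0$ draws cover mass $\gamma$ with probability at least $1/2$. The memorizer then does at least as well as $h_s$.

*Case 2: the heavy vertices have mass less than $1/4$.* Consistent datapoints with light vertices have mass at least $1/2$. For the analysis, draw $rn$ independent batches of $256b$ datapoints, arranged in $r$ rows. From each batch in turn, extract $b$ new light vertices that occur in consistent datapoints.

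The vertices already extracted always have mass at most $1/4$, so each draw supplies a new vertex with probability at least $1/4$. By a Chernoff bound, we obtain a full grid with probability at least $1-rne^{-b}\ge1/2$.

Let $\Gamma$ be the set of groups whose consistent datapoints have mass at most $2\pi/n$. Then $|\Gamma|\ge n/2$. Choose one batch uniformly from each row. Together, these batches are distributed as one trial. By Lemma 5.4, with probability at least $1/4$, they contain $r$ consistent datapoints forming an edge $e$ with color in $\Gamma$. The list then contains $f_{e,k_e(s)}$, whose expected reward is at least
$$2\gamma\pi-(1+2\gamma)\frac{2\pi}n-(1-\pi)\ge\gamma\pi-(1-\pi).$$
The right side is the expected reward of $h_s$.

Five trials therefore list a suitable predictor with probability at least $3/4$. They list at most $5(m_0^r+1)$ predictors. Validating these to accuracy $\varepsilon/12$, with failure probability $1/4$, takes $O(r^2n^2\log n)=O(b)$ further samples. ∎

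*Proof of Claim 5.2.* Choose $s$ uniformly. Let $D_i$ draw $v$ and $x$ independently and uniformly, and return the corresponding consistent datapoint in group $i$. Then $h_s$ earns $\gamma$ on every $D_i$. The $N$ pairs $(v,x)$ can be drawn in advance, independently of $s$ and of the algorithm's choices.

Call an edge *exposed* if all its vertices are sampled. The expected number of exposed edges is at most $|E|(N/|\mathcal V|)^r\le n/80$. So at most $n/8$ are exposed, with probability at least $9/10$. Assume that this event holds. In particular, some edge is unexposed.

Each unexposed edge has an unseen share, and its key is subject to at most $N$ observed linear equations. Given the data, that key is uniform on an affine space of dimension at least $d-N$.

Call a predictor *lucky* if it is $f_{e,k_e(s)}$ for an unexposed edge $e$, or if it is a hypothesis all of whose keys are correct. Given the data, each fixed predictor is lucky with probability at most $2^{N-d}\le2^{-|\mathcal V|}$. So, with probability at least $9/10$, the output puts weight at most $1/16$ on lucky predictors.

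Choose a set $\Gamma$ of $\lfloor n/8\rfloor$ colors containing the colors of all exposed edges. Averaged over $D_i$ with $i\in\Gamma$, the rewards are as follows.

- A key predictor with the correct key of an exposed edge earns at most $2\gamma-1/|\Gamma|\le0$.
- A key predictor or hypothesis with an incorrect key fails its test for half of all $x$. It earns at most $\gamma-1/2\le0$.
- A memorizer earns at most $m_0/|\mathcal V|\le\gamma/8$.
- A lucky predictor earns at most $2\gamma$.

The output therefore earns at most $\gamma/4$ on some $D_i$. Its risk there exceeds $\mathrm{OPT}$ by at least $3\gamma/8>\varepsilon$. This happens with probability at least $4/5$ for random $s$, and hence for some fixed $s$. ∎

The proof of Claim 5.1 also works with accuracy $n^{-5/4}$. The separation is therefore unrelated to the constant 12.

**Corollary 5.5.** Let $n$ be large, let $\varepsilon=1/n$ and $\delta=1/2$, and let $\ln^6n\le K\le n^{1/8}$. Let $A$ be the least number such that every problem with an $(m,\varepsilon/12,1/2)$-learner, for every $m$, can be solved on $n$ distributions with $Km+A$ samples. Then
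$$A=n^{\Theta(\log n/\log K)}.$$

*Proof.* For the upper bound, apply Theorem 5.1 with $r=\lceil8\ln n/\ln K\rceil$. The coefficient of $m$ is $O(K^{1/4}\log^3n)\le K$.

For the lower bound, apply Theorem 5.3 with $r=\lfloor\ln n/(2\ln K)\rfloor\ge4$. That problem needs $\Omega(mK^2/\log n)\ge2Km$ samples. Hence $A\ge m\ge n^{r-2}$. ∎

## 6 Extensions to Multiclass and Partial Concept Classes

If a learner's dependence on $\log(1/\beta)$ is already additive, Theorem 4.1 applies without amplification. We record two cases under the 0-1 loss, with arbitrary classifiers allowed as outputs.

- A multiclass class with DS dimension $d_{\rm DS}$ and Natarajan dimension $d_{\rm Nat}$, over any label set, has an $(N,\varepsilon,\beta)$-learner with $N=\widetilde O(d_{\rm DS}/\varepsilon+(d_{\rm Nat}+\log(1/\beta))/\varepsilon^2)$ [CEH+25, Pab26]. The hidden factors are polylogarithmic in the dimensions and in $1/\varepsilon$.
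- A partial concept class of VC dimension $d$ has such a learner with $N=O((d+\log(1/\beta))/\varepsilon^2)$ [Zou26].

**Corollary 6.1.** On $n$ distributions, an $\varepsilon$-optimal solution can be found with probability $1-\delta$ using
$$\widetilde O\Big(\frac{d_{\rm DS}}\varepsilon+\frac{d_{\rm Nat}+n\log(1/\delta)}{\varepsilon^2}\Big)$$
samples for a multiclass class, and
$$O\Big(\frac{(d+n\log(1/\varepsilon))\log(2n)+n\log(n/\delta)}{\varepsilon^2}\Big)$$
samples for a partial concept class.

*Proof.* Apply Theorem 4.1 with both accuracy parameters equal to $\varepsilon/8$. Then $\log(1/\beta)=O(n\log(1/\varepsilon)+\log(1/\delta))$. ∎

## 7 Conclusions

Agnostic learnability alone guarantees that on-demand sampling has polylogarithmic overhead, up to an additive term independent of the problem. In general that term must be superpolynomial, and Corollary 5.5 determines it up to the constant in its exponent when $\varepsilon=1/n$.

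The results have three limitations. First, the constants in the exponents of the two bounds are far apart, so the exact overhead remains open when $m$ is a small power of $n/\varepsilon$. Second, Theorem 5.2 calls the learner exponentially many times, whereas Algorithm 1 needs only $O(\varepsilon^{-2}\log(n/\delta))$ calls. Third, the problem in Theorem 5.3 was built for the purpose, and we do not know a commonly used loss with the same behavior.

## References

[ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[ADDST24] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT, 2024.

[AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[AHZ23] P. Awasthi, N. Haghtalab, E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. COLT, 2023.

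[ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Annals of Mathematics, 2021.

[BHPQ17] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NeurIPS, 2017.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BT87] B. Bollobás, A. Thomason. Threshold functions. Combinatorica, 1987.

[BV25] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.

[CC09] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. GAFA, 2009.

[CEH+25] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.

[CLSS17] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS, 2017.

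[CZZ18] J. Chen, Q. Zhang, Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. NeurIPS, 2018.

[DKY25] S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? ALT, 2025.

[DS14] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[FK96] E. Friedgut, G. Kalai. Every monotone graph property has a sharp threshold. Proceedings of the AMS, 1996.

[HJZ22] N. Haghtalab, M. I. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.

[HMQ25] N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.

[HSJ26] R. Hanashiro, A. Shetty, P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039.

[KKL88] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.

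[MHS19] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[MSS19] M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. ICML, 2019.

[Nai14] C. Nair. Equivalent formulations of hypercontractivity using information measures. International Zurich Seminar, 2014.

[NZ18] H. Nguyen, L. Zakynthinou. Improved algorithms for collaborative PAC learning. NeurIPS, 2018.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Pab26] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

[Pen24] B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.

[SKHL20] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

[Tal94] M. Talagrand. On Russo's approximate zero-one law. Annals of Probability, 1994.

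[Zou26] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

[ZZCDL24] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, J. D. Lee. Optimal multi-distribution learning. COLT, 2024.
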